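# Rounds, Smoothness and the Number of Machines: Minimax Rates and Optimal Algorithms for Distributed M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed M-estimation, $N=mn$ independent observations are split among $m$ clients who communicate in a few rounds. For losses with a Lipschitz Hessian, one round of averaging matches the pooled estimator when $m\lesssim N^{1/2}$, and a second round extends this to $m\lesssim N^{3/4}$. It has been unknown whether these limits belong to the methods or to the problem. We determine the limit for every number of rounds $R$ and every order of smoothness $p\ge2$. If the $p$-th derivative of the loss is Lipschitz and the dimension is at least logarithmic in $N$ and in the message length, the minimax mean squared error for fixed $R$ is of order
$$N^{-1}+n^{-(p+p^2+\cdots+p^R)},$$
with no logarithmic or dimension factors. In our algorithm, each client speaks at most once and sends two vectors. The lower bound covers all protocols, including those that reuse data and send messages of length exponential in the dimension. For Lipschitz Hessians, the one-round barrier $N^{1/2}$ is therefore unavoidable, and the two-round limit is $N^{5/6}$. In general, $\log_p(\log N/\log n)+O(1)$ rounds are necessary and sufficient for the pooled rate.

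## 1 Introduction

Training data are often spread over many devices or databases, and every round of communication among them is expensive. Suppose that each of $m$ clients holds $n$ observations, and that we wish to estimate the minimizer of a smooth, strongly convex risk. Pooling the $N=mn$ observations gives a mean squared error (MSE) of order $1/N$. A basic question is how many clients can share the data before this rate is lost.

Two families of methods are standard. One-shot averaging has MSE of order $1/N+1/n^2$ when the Hessian is Lipschitz, so it requires $m\lesssim N^{1/2}$. If the third derivative is Lipschitz, a subsampling correction permits $m\lesssim N^{2/3}$ (Zhang et al., 2013). Iterative methods spend further rounds to reduce the bias. Surrogate-loss methods gain a factor of about $n^{-1/2}$ in error per round (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023). With two rounds, averaged local Newton steps permit $m\lesssim N^{2/3}$ (Auddy et al., 2026), and transmitting full Hessians permits $m\lesssim N^{3/4}$ (Huang and Huo, 2019).

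These conditions are sufficient for particular procedures, and existing lower bounds do not show that they are necessary. Bounds on the number of bits (Duchi et al., 2014; Braverman et al., 2016) reduce to the pooled rate once every client can send a vector. The multi-round bounds of Arjevani and Shamir (2015) restrict the operations of the algorithm and do not apply to randomly partitioned data. Those authors pose multi-round lower bounds without structural assumptions as an open question. Salehkaleybar et al. (2021) treat arbitrary protocols, but only for one round and for losses whose Hessians need not be Lipschitz.

We resolve the question for smooth, well-conditioned M-estimation through two results. The first is a *lower bound* for every $R$-round protocol on i.i.d. data. The second is a new method, `FedAnchor`, that *attains* it. Suppose that the $p$-th derivative of the loss is Lipschitz, that messages have $B\gtrsim d\log N$ bits, and that the dimension satisfies $d\gtrsim\log(NB)$. For fixed $R$ and $n\gtrsim\log m$, we show that
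$$
\inf_{\hat\theta}\sup_{P}\ \mathbb E\|\hat\theta-\theta_0\|^2\ \asymp\ \frac1N+\frac1{n^{S}},\qquad S=p+p^2+\cdots+p^R .
$$
If a client forms the final estimate and may consult its own data, $S$ increases by exactly one. The pooled rate is attainable if and only if $m\lesssim N^{1-1/S}$. Table 1 compares this limit with the best earlier guarantees that we know.

| Smoothness | Rounds | Earlier sufficient condition on $m$ | Necessary and sufficient condition |
|---|---|---|---|
| $p=2$ | 1 | $N^{1/2}$ | $N^{1/2}$ |
| $p=3$ | 1 | $N^{2/3}$ | $N^{2/3}$ |
| $p=2$ | 2 | $N^{2/3}$ (vectors), $N^{3/4}$ (Hessians) | $N^{5/6}$ |
| $p\ge2$ | $R$ | | $N^{1-1/S}$ |

*Table 1: Largest order of $m$ compatible with the pooled rate when the server holds no data. The dependence of earlier results on $d$ is suppressed.*

Iterating a method of order $p$ would give the exponent $p^R$. The remaining terms of $S$ come from work done between rounds. Before speaking, a client estimates the Taylor remainder left by the previous round. This remainder is small for *every individual observation*, so $n$ observations estimate it with error $n^{-1/2}$ times its size. The lower bound shows that this is all that local computation can gain.

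Our results are worst-case over smooth losses, and a particular model such as least squares can be easier. We treat the condition number as a constant. Some requirement on the dimension is needed, because in very low dimension the clients can describe the risk on a fine grid (Salehkaleybar et al., 2021).

Our algorithm uses several known ideas. Auddy et al. (2026) average local Newton steps whose Hessian and gradient come from disjoint samples. We apply such splitting to every factor of a higher-order step, as Koltchinskii and Li (2023) do for Taylor expansions of functionals. Higher-order root-finding steps are classical (Traub, 1964). The series estimate of the inverse Hessian follows Agarwal et al. (2017); Dereziński and Mahoney (2019) give another remedy for inversion bias. Our outlier filter is a variant of the median-distance rule in Hsu and Sabato (2016). The remainder correction is a higher-order relative of the surrogate loss. Doubly exponential convergence in the number of rounds was already known with matrix-valued messages (Chen et al., 2019).

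Our lower bound nests local perturbations, which Salehkaleybar et al. (2021) use at a single scale, into a noisy pointer-chasing problem (Nisan and Wigderson, 1993). Its last step adapts the subsampling argument of Katz and Trevisan (2000) for locally decodable codes. Doubly logarithmic lower bounds are known for algorithms limited to a second-order oracle (Arjevani et al., 2019), and recent round lower bounds such as those of Dvinskikh et al. (2026) concern zero-respecting methods. Dagan and Feldman (2020) prove lower bounds for general non-interactive protocols. Here the protocol is interactive, and a client may compute anything from its loss functions.

## 2 Background and notations

We identify an observation $X$ with its loss function $f=\rho(X,\cdot)$. Each of the $m$ clients holds $n$ losses, and all $N$ losses are drawn independently from an unknown distribution $P$. The risk is $F=\mathbb E f$. The parameter space $\Theta$ is the closed Euclidean unit ball in $\mathbb R^d$, and $\operatorname{Proj}$ is the projection onto it. Norms of matrices and multilinear maps are operator norms.

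We fix an integer $p\ge2$ and a number $L\ge3$. The letters $C,c$ denote positive constants that depend only on $(p,L)$ and may change from line to line. They never depend on $m,n,d,B$ or $R$.

### 2.1 Assumptions

**Assumption 1 (Smoothness).** Every loss $f$ is convex and $p$ times continuously differentiable near $\Theta$. On $\Theta$, we have $\|\nabla^jf\|\le L$ for $1\le j\le p$, and $\nabla^pf$ is $L$-Lipschitz.

**Assumption 2 (Strongly convex risk).** We have $\nabla^2F\succeq I_d$ on $\Theta$, and $\nabla F(\theta_0)=0$ for some $\theta_0\in\Theta$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions. The case $p=2$ is the usual Lipschitz-Hessian condition.

### 2.2 Communication protocols

**Definition 2.1 (Protocol).** In each of $R$ rounds, all clients simultaneously broadcast $B$ bits each. A message may depend on all of the sender's data, on all messages from earlier rounds, and on shared or private randomness. We consider two output conventions.

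- If $\iota=0$, a server computes $\hat\theta$ from the messages.
- If $\iota=1$, client 1 computes $\hat\theta$ from the messages and its own data.

Computation is unrestricted. The convention $\iota=1$ is the broadcast model of Arjevani and Shamir (2015). We write
$$
\mathfrak M_R=\inf_{\text{protocols}}\ \sup_{P\in\mathcal P}\mathbb E\|\hat\theta-\theta_0\|^2,
\qquad S=\iota+p+p^2+\cdots+p^R .
$$

## 3 Proposed Methods and Theoretical Results

We first construct a local step of order $p$ and an exact formula for its error. We then give the algorithm, the lower bound, and their consequences. Proofs are in Appendix A.

### 3.1 A local Newton step of order $p$

Fix a point $a\in\Theta$, which we call an *anchor*. For $0\le j\le p-1$, regard $G_j=\nabla^{j+1}F(a)/j!$ as a symmetric $j$-linear map into $\mathbb R^d$. Put
$$
g=G_0,\qquad H=G_1,\qquad A=H^{-1},\qquad Q(x)=\sum_{j=2}^{p-1}G_j[x,\dots,x].
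$$
For $\theta\in\Theta$, let $h=\theta-a$, and let $\varrho=\nabla F(\theta)-g-Hh-Q(h)$ be the Taylor remainder. Define
$$
x_0=0,\qquad x_{k+1}=-A\{g+Q(x_k)\},\qquad \Phi(a)=a+x_{p-1}, \tag{1}
$$
$$
e_0=h,\qquad e_{k+1}=A\{Q(h-e_k)-Q(h)-\varrho\},\qquad \Psi(a,\theta)=e_{p-1}. \tag{2}
$$
For $p=2$, $\Phi(a)=a-H^{-1}g$ is the Newton step and $\Psi(a,\theta)=-H^{-1}\varrho$.

**Lemma 3.1 (Error of the step).** For all $a,\theta,\theta'\in\Theta$,
$$
\theta_0=\Phi(a)+\Psi(a,\theta_0),\qquad \|\Psi(a,\theta)\|\le C\|\theta-a\|^p,
$$
$$
\|\Psi(a,\theta)-\Psi(a,\theta')\|\le C\max\{\|\theta-a\|,\|\theta'-a\|\}\,\|\theta-\theta'\| .
$$

A client estimates these maps as follows. In (2), first expand
$$
Q(h-e)-Q(h)=\sum_{j=2}^{p-1}\sum_{l=1}^{j}(-1)^l\binom jl\,G_j[\underbrace{e,\dots,e}_{l},h,\dots,h]. \tag{3}
$$
Unroll each recursion into a formula. Replace *every occurrence* of $g$, $G_j$, $\varrho$ or $A$ by an estimate computed from a separate block of $3n_0$ observations. The number of occurrences depends only on $p$. We can therefore take $n_0=\lfloor n/C\rfloor$ and use at most half of the client's data for either formula.

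For $g$, $G_j$ and $\varrho$, use the block average of the same expression with $f$ in place of $F$. For $A$, let $K=\lceil L\log N\rceil$. Let $\hat H_1,\dots,\hat H_K$ be empirical Hessians at $a$ from disjoint batches, the $k$-th of size $\lceil n_0/k^2\rceil$, and set
$$
\hat A=\frac1L\sum_{k=0}^{K}W_1W_2\cdots W_k,\qquad W_k=I_d-\hat H_k/L. \tag{4}
$$
These batches fit in one block if $n_0\ge K$, which holds when $n\ge C\log(2m)$. Denote the resulting estimates by $\hat\Phi(a)$ and $\hat\Psi(a,\theta)$.

**Lemma 3.2 (Local estimates).** Suppose $n\ge C\log(2m)$. For fixed $a,\theta\in\Theta$,
$$
\|\mathbb E\hat\Phi(a)-\Phi(a)\|\le \frac CN,\qquad 
\mathbb E\|\hat\Phi(a)-\mathbb E\hat\Phi(a)\|^2\le \frac Cn,\qquad 
\|\hat\Phi(a)\|\le(\log N)^C,
$$
$$
\mathbb E\|\hat\Psi(a,\theta)-\Psi(a,\theta)\|^2\le C\left(\frac{\|\theta-a\|^{2p}}n+\frac1{N^2}\right).
$$

Thus $\hat\Phi$ is nearly unbiased and can be averaged over many clients, while $\hat\Psi$ is already accurate on a single client.

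### 3.2 The `FedAnchor` algorithm

Each round uses a new group of clients. A client chooses its own anchor by correcting the previous aggregate, and then takes one local step from that anchor. Below, *quantizing* a vector means rounding every coordinate toward zero to a multiple of $1/(N\sqrt d)$.

---

**Algorithm 1: `FedAnchor`**

**Input:** Disjoint groups $I_1,\dots,I_R$ of clients other than client 1, with $|I_R|=\lfloor m/2\rfloor$ and $|I_r|=\lfloor m/(4R)\rfloor$ for $r<R$. Every client splits its data into two halves.

**For** $r=1,\dots,R$:

1. **Anchor (client $i\in I_r$, first half).** If $r=1$, let $a_i$ be the last iterate of one pass of projected stochastic gradient descent (SGD) with step sizes $1/t$. If $r\ge2$, draw $j_1,\dots,j_n$ independently and uniformly from $J_{r-1}$, and set
$$
a_i=\operatorname{Proj}\Big(\bar\theta_{r-1}+\frac1n\sum_{l=1}^n\hat\Psi\big(a_{j_l},\operatorname{Proj}\bar\theta_{r-1}\big)\Big). \tag{5}
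$$
The same data are used for all $n$ terms. Quantize $a_i$.

2. **Newton step (client $i\in I_r$, second half).** Compute $b_i=\hat\Phi(a_i)$, quantize it, and broadcast $(a_i,b_i)$.

3. **Aggregation.** Let $q=\lfloor|I_r|/2\rfloor+1$. Score each anchor by the radius of the smallest closed ball centered at it that contains $q$ anchors of this round. Let $J_r$ index the $q$ anchors with the smallest scores, and set $\bar\theta_r=q^{-1}\sum_{j\in J_r}b_j$.

**Return:** $\operatorname{Proj}\bar\theta_R$ if $\iota=0$. If $\iota=1$, client 1 returns (5) with $r=R+1$.

---

**Theorem 3.3 (Error bound for `FedAnchor`).** There is a constant $C$ such that, if $n\ge C\log(2m)$ and $B\ge Cd\log N$, then for every $d\ge1$ and $R\ge1$,
$$
\mathfrak M_R\le\frac CN+\Big(\frac Cn\Big)^{S}.
$$
The bound is attained by Algorithm 1 with at most $R$ rounds, or by one client's SGD estimate when $m<8p+8$.

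**Remark 3.1 (Cost per client).** A client uploads two vectors and reads at most $n+1$ vectors, however large $m$ is. It evaluates $O(n^2)$ products of loss derivatives with vectors, and it never forms a matrix or tensor.

**Remark 3.2 (Reading only one vector).** If (5) is replaced by $a_i=\operatorname{Proj}\bar\theta_{r-1}$, a client reads a single vector. The MSE of $\operatorname{Proj}\bar\theta_R$ is then at most $C/N+(C/n)^{p^R}$, as we verify after the proof of Theorem 3.3. Since $p^{R+1}\ge S$, this variant needs at most one extra round to reach the optimal exponent.

### 3.3 Lower bound

**Theorem 3.4 (Minimax lower bound).** There are a constant $c>0$ and an absolute constant $C_0$ such that, for all $m,n,B,R\ge1$ and $d\ge C_0\log(2mnBR)$,
$$
\mathfrak M_R\ge\frac cN+\Big(\frac cn\Big)^{S}.
$$

The hard losses are built on a tree of nested balls. In a ball of radius about $t$, Assumption 1 permits a gradient perturbation of size $t^p$. We give this perturbation a mean of size $t^p/\sqrt n$, which points to one of exponentially many smaller balls. One client cannot identify that ball, although all clients together can. The protocol therefore descends one level per round, and the radii follow $t_{r+1}\asymp t_r^p/\sqrt n$. The anchor errors of Algorithm 1 obey the same recursion.

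**Remark 3.3 (Long messages and sample reuse).** Theorem 3.4 allows $B$ to be exponential in $d$, and it allows every observation to be used in every round. In the range of the two theorems, neither transmitting Hessians or higher derivatives nor reusing data improves the exponent.

### 3.4 Number of clients and number of rounds

**Corollary 3.5.** Suppose $B\ge Cd\log N$ and $d\ge2C_0\log(2NB)$.

(a) Fix $R$ and let $n\to\infty$. Then $\mathfrak M_R=O(1/N)$ if and only if $m=O(N^{1-1/S})$.

(b) There are constants $C_*,C'$ with the following property. If $n\ge C'\log(2m)$, then the least number of rounds $R^*$ for which $\mathfrak M_{R^*}\le C_*/N$ satisfies
$$
\left|R^*-\log_p\frac{\log N}{\log n}\right|\le3 .
$$

For comparison, a method that gains a factor $n^{-1/2}$ per round needs about $\log N/\log n$ rounds.

## 4 Conclusion

We determined how the minimax error of distributed M-estimation depends on the local sample size, the number of clients, the number of rounds and the smoothness of the loss. The classical one-round restrictions on the number of clients are unavoidable. The known two-round restrictions are not, because a client can estimate the previous round's remainder before it speaks. Two questions remain open: the optimal dependence on the condition number, and whether the full exponent $S$ is attainable when each client reads only a constant number of vectors.

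## A Proofs of Lemmas and Theorems

### A.1 Additional definitions and lemmas

We use two published results.

**Fact 1** (Rakhlin et al., 2012, Lemma 1). Suppose the risk is $1$-strongly convex on a closed convex set and the stochastic gradients have second moment at most $L^2$. Then the $t$-th iterate of projected SGD with step sizes $1/t$ has MSE at most $4L^2/t$.

**Fact 2** (Pinelis, 1994). Let $X_j$ be independent centered vectors in a Hilbert space with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le v$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge x\Big)\le2\exp\{-x^2/(2v+2bx/3)\}.$$

**Definition A.1.** A random vector $\hat x$ has *size* $s$ if $\|\mathbb E\hat x\|\le s$ and $\mathbb E\|\hat x-\mathbb E\hat x\|^2\le s^2/n$. A random $j$-linear map $\hat T$ has size $s$ if $\hat T[x_1,\dots,x_j]$ has size $s\prod_l\|x_l\|$ for all deterministic $x_1,\dots,x_j$.

Sizes add under sums, and a deterministic vector $h$ has size $\|h\|$.

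**Lemma A.2.** Let $\hat T,\hat x_1,\dots,\hat x_j$ be independent, with means $T,x_1,\dots,x_j$ and sizes $s,s_1,\dots,s_j$, where $j\le p$. Then $\hat T[\hat x_1,\dots,\hat x_j]$ has mean $T[x_1,\dots,x_j]$ and size $Cs\prod_ls_l$.

*Proof.* Independence gives the mean, and $\|T\|\le s$ bounds its norm. Since $\mathbb E\|\hat x_l\|^2\le2s_l^2$, conditioning on the vectors gives
$$\mathbb E\|(\hat T-T)[\hat x_1,\dots,\hat x_j]\|^2\le2^js^2\prod_ls_l^2/n.$$
The difference $T[\hat x_1,\dots,\hat x_j]-T[x_1,\dots,x_j]$ telescopes into $j$ terms. Each contains one factor $\hat x_l-x_l$ and obeys the same bound. ∎

**Lemma A.3.** The matrix $\hat A$ in (4) has size $C$. Moreover, $\|\hat A\|\le K$, $\|\mathbb E\hat A\|\le1$ and $\|\mathbb E\hat A-A\|\le1/N$.

*Proof.* Let $W=I_d-H/L$. Then $0\preceq W_k\preceq I_d$ and $0\preceq W\preceq(1-1/L)I_d$. The first fact gives $\|\hat A\|\le(K+1)/L\le K$. By independence, $\mathbb E\hat A=(I_d-W^{K+1})A$, which gives both claims about the mean.

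Telescoping the products shows that, for fixed $x$,
$$
(\hat A-\mathbb E\hat A)x=\sum_{k=1}^KW_1\cdots W_{k-1}(W_k-W)v_k,\qquad v_k=\frac1L\sum_{l=0}^{K-k}W^lx .
$$
The vectors $v_k$ are deterministic and $\|v_k\|\le\|x\|$. Hence $\mathbb E\|(W_k-W)v_k\|^2\le k^2\|x\|^2/n_0$. Since $W_l^2\preceq W_l$, we also have $\mathbb E\|W_ly\|^2\le(1-1/L)\|y\|^2$ for fixed $y$. Applying this to one independent factor at a time gives
$$
\big(\mathbb E\|(\hat A-\mathbb E\hat A)x\|^2\big)^{1/2}\le\frac{\|x\|}{\sqrt{n_0}}\sum_{k\ge1}k(1-1/L)^{(k-1)/2}\le\frac{C\|x\|}{\sqrt n}.\qquad∎
$$

**Lemma A.4.** Apply step 3 of Algorithm 1 to $M$ independent anchors with $\mathbb E\|a_i-\theta_0\|^2\le\sigma^2$. Let $T$ be the largest distance from a retained anchor to $\theta_0$. Then $\mathbb P(T>12\sigma)\le2^{-M}$, and $\mathbb ET^k\le2(6\sigma)^k$ for $k\le M/2$.

*Proof.* Let $s$ be the $q$-th smallest distance to $\theta_0$. The $q$ nearest anchors have scores at most $2s$, so all retained anchors do too. Any two sets of $q$ anchors intersect, and hence $T\le3s$.

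If $s>2y\sigma$ with $y\ge1$, then at least $M/2$ anchors lie farther than $2y\sigma$ from $\theta_0$. Markov's inequality and a union bound give
$$\mathbb P(T>6y\sigma)\le2^M(2y)^{-M}=y^{-M}.$$
Take $y=2$ for the first claim, and integrate the tail for the second. ∎

**Lemma A.5.** Let $\mu_0$ be uniform on a finite set $\mathcal Z$, and let $\nu$ be uniform on a finite product $\mathcal Z^{\mathcal W}$. Suppose $\nu(\mathcal A)\ge e^{-\beta}$. Let $\ell_w$ be the density, relative to $\mu_0$, of coordinate $w$ under $\nu(\cdot\mid\mathcal A)$. Then, for $0<\eta<1$,
$$\sum_{w\in\mathcal W}\mu_0(\ell_w<1-\eta)\le2\beta/\eta^2 .$$

*Proof.* Subadditivity of entropy gives $\sum_w\mathbb E_{\mu_0}[\ell_w\log\ell_w-\ell_w+1]\le\log(1/\nu(\mathcal A))\le\beta$. The function $x\log x-x+1$ is nonnegative, and it is at least $(1-x)^2/2$ on $[0,1]$. ∎

**Lemma A.6.** Let $Y$ be a uniform sign. Given $Y$, draw $k$ independent signs with mean $Y/(8\sqrt k)$. Every guess of $Y$ based on these signs is wrong with probability at least $0.42$.

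*Proof.* With $\delta=1/(8\sqrt k)$, the Kullback–Leibler divergence between the two laws is $k\delta\log\frac{1+\delta}{1-\delta}\le3/64$. By Pinsker's inequality, their total variation distance is at most $0.16$. ∎

### A.2 Proofs of results in the main paper

**Proof of Lemma 3.1.** For $\theta=\theta_0$, stationarity gives $h=-A\{g+Q(h)+\varrho\}$. Subtracting (1) yields
$$h-x_{k+1}=A\{Q(x_k)-Q(h)-\varrho\}.$$
By induction, $h-x_k=e_k$ for all $k$. This proves the identity.

For general $\theta$, we have $\|h\|\le2$ and $\|A\|\le1$. Taylor's theorem gives $\|\varrho\|\le L\|h\|^p$ and $\|\partial_\theta\varrho\|\le L\|h\|^{p-1}$. Suppose that $\|e_k\|\le C\|h\|^{k+1}$ for some $k\le p-2$, as holds for $k=0$. The $(j,l)$ term of (3) then has norm at most $C\|h\|^{kl+j}\le C\|h\|^{k+2}$. The remainder $\varrho$ obeys the same bound, so $\|e_{k+1}\|\le C\|h\|^{k+2}$. This proves the bound on $\Psi$.

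Finally,
$$\partial_\theta e_{k+1}=A\{Q'(h-e_k)(I_d-\partial_\theta e_k)-Q'(h)-\partial_\theta\varrho\},$$
and $\|Q'(x)\|\le C\|x\|$ on bounded sets. Starting from $\partial_\theta e_0=I_d$, we obtain $\|\partial_\theta e_k\|\le C\|h\|$ for $1\le k\le p-1$. Integrate along the segment from $\theta$ to $\theta'$. ∎

**Proof of Lemma 3.2.** By Assumption 1 and Lemma A.3, the estimates of $g$, $G_j$ and $A$ have size $C$. The Taylor remainder of each individual loss has norm at most $L\|h\|^p$, so the estimate of $\varrho$ has size $C\|h\|^p$.

Different occurrences use disjoint blocks. Lemma A.2 therefore applies at every product in the unrolled formulas. The estimate of each $x_k$ has size $C$. By the induction in the preceding proof, with sizes in place of norms, the estimate of $e_k$ has size $C\|h\|^{k+1}$. This gives both variance bounds.

Lemma A.2 also shows that the means follow (1) and (2) with $\mathbb E\hat A$ in place of $A$. The outputs of these recursions are polynomial maps of $A$ whose degrees and coefficient norms are at most $C$. By Lemma A.3, the substitution changes them by at most $C/N$. Lastly, $\hat\Phi(a)$ is a formula of bounded length whose factors have norm at most $CK$. Hence $\|\hat\Phi(a)\|\le(\log N)^C$. ∎

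**Proof of Theorem 3.3.** The condition on $n$ lets us assume that $n$ and $N$ exceed any given constant.

*Step 0: Reductions.* If $m<8p+8$, Fact 1 gives MSE at most $C/n\le C/N$. If $m\le n$, we use one round, whose bound is at most $C/N$ because $n^{-p}\le1/N$. If $R>\lceil\log_2N\rceil$, we use $\lceil\log_2N\rceil$ rounds, whose bound is again at most $C/N$. It thus suffices to analyze Algorithm 1 when
$$m\ge8p+8,\qquad R\le\lceil\log_2N\rceil,\qquad\text{and either }R=1\text{ or }m>n.$$

Quantization moves a vector by at most $1/N$ and does not increase its norm. By a volume comparison, a quantized vector of norm at most $(\log N)^C$ takes at most $\{CN(\log N)^C\}^d$ values. Hence $Cd\log N$ bits suffice for each message.

*Step 1: One round.* Let $\mathcal F_r$ be the history through round $r$. Write $\operatorname{avg}$ for the average over $j\in J_r$, and put
$$
T_r=\max_{j\in J_r}\|a_j-\theta_0\|\le2,\qquad \xi_r=\|\bar\theta_r-\operatorname{avg}\Phi(a_j)\| .
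$$
Lemma 3.1 gives $\theta_0=\operatorname{avg}\Phi(a_j)+\operatorname{avg}\Psi(a_j,\theta_0)$. With $\tilde\theta=\operatorname{Proj}\bar\theta_r$, it follows that
$$
\Delta_r:=\|\tilde\theta-\theta_0\|\le\min\{2,\ \xi_r+CT_r^p\}. \tag{6}
$$
Before projection and quantization, the error of an anchor in round $r+1$ is
$$
\begin{aligned}
&\big\{\bar\theta_r-\operatorname{avg}\Phi(a_j)\big\}
+\Big\{\frac1n\sum_l\Psi(a_{j_l},\theta_0)-\operatorname{avg}\Psi(a_j,\theta_0)\Big\}\\
&\quad+\frac1n\sum_l\big\{\Psi(a_{j_l},\tilde\theta)-\Psi(a_{j_l},\theta_0)\big\}
+\frac1n\sum_l(\hat\Psi-\Psi)(a_{j_l},\tilde\theta).
\end{aligned}
$$
Given $\mathcal F_r$, the root mean squares of these four terms are at most
$$
\xi_r,\qquad \frac{CT_r^p}{\sqrt n},\qquad C(T_r+\Delta_r)\Delta_r,\qquad \frac{C(T_r+\Delta_r)^p}{\sqrt n}+\frac CN .
$$
The second bound uses the independence of the indices $j_l$, and the third uses Lemma 3.1. The fourth uses Minkowski's inequality and Lemma 3.2, which applies because the client's data are independent of $\mathcal F_r$ and of the indices.

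By (6), $(T_r+\Delta_r)\Delta_r\le C(\xi_r+T_r^{p+1})$ and $(T_r+\Delta_r)^p\le C(\xi_r+T_r^p)$. Thus, given $\mathcal F_r$, the anchors of round $r+1$ are independent with root mean squared error at most
$$
\sigma_{r+1}=C\Big(\xi_r+\frac{T_r^p}{\sqrt n}+T_r^{p+1}+\frac1N\Big). \tag{7}
$$
For the first round, Fact 1 gives the bound $\sigma_1=C/\sqrt n$.

*Step 2: Aggregation noise.* Condition on $\mathcal F_{r-1}$ and on the anchors of round $r$. This fixes $J_r$ and leaves the second halves of the data independent. Lemma 3.2 and $|J_R|\ge m/4$ give
$$
\mathbb E\xi_R^2\le C/N. \tag{8}
$$
If $r<R$, then $m>\sqrt N$ and $|J_r|\ge cm/\log N$. Fact 2 and Lemma 3.2 show that, with conditional probability at least $1-N^{-2}$,
$$
\xi_r\le C\left(\sqrt{\frac{\log N}{n|J_r|}}+\frac{(\log N)^C}{|J_r|}+\frac1N\right)\le N^{-1/3}. \tag{9}
$$

*Step 3: The recursion.* Choose $C_1\ge1$ such that $t_1=C_1/\sqrt n\ge12\sigma_1$. For a large constant $C_2\ge C_1$, define
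$$
t_{r+1}=C_2t_r^p/\sqrt n,\qquad s_1=t_1,\qquad s_r=\max\{t_r,N^{-1/4}\}\quad(2\le r\le R).
$$
For large $n$, the sequence $t_r$ decreases. If $R\ge2$, then $N^{-1/4}\le n^{-1/2}$. Hence $s_r\le t_1$ for all $r\le R$.

Suppose that $r<R$ and $12\sigma_r\le s_r$. Since $2^{-|I_r|}\le N^{-2}$, Lemma A.4 and (9) give $T_r\le s_r$ and $\xi_r\le N^{-1/3}$, except with conditional probability $2N^{-2}$. In that case (7) yields
$$
12\sigma_{r+1}\le CN^{-1/3}+C(1+C_1)s_r^p/\sqrt n\le s_{r+1}.
$$
To check the last inequality, note that the first term is at most $N^{-1/4}/2$. If $s_r=t_r$, the second term is at most $t_{r+1}/2$ by the choice of $C_2$. Otherwise $s_r^p\le N^{-1/2}$, and the second term is at most $N^{-1/4}/2$.

Therefore $12\sigma_R\le s_R$ on an event in $\mathcal F_{R-1}$ of probability at least $1-2R/N^2$. On this event, Lemma A.4 gives $\mathbb E[T_R^k\mid\mathcal F_{R-1}]\le2s_R^k$ for $k\le2p+2$. The complement contributes at most $8R/N^2\le C/N$ to the MSE.

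*Step 4: The output.* For $\iota=0$, use (6) and (8). For $\iota=1$, use (7) with $r=R$, together with (8) and $s_R^2\le C_1^2/n$. In both cases,
$$
\mathbb E\|\hat\theta-\theta_0\|^2\le\frac CN+\frac{Cs_R^{2p}}{n^\iota}\le\frac CN+\frac{Ct_R^{2p}}{n^\iota},
$$
because $N^{-p/2}\le1/N$. The recursion gives $t_R\le(C_2/\sqrt n)^{1+p+\cdots+p^{R-1}}$, which proves the theorem. ∎

For the variant in Remark 3.2, inequality (6) replaces (7) by $\sigma_{r+1}=\xi_r+CT_r^p+1/N$. Steps 2–4 then apply with $t_{r+1}=C_2t_r^p$. This gives $t_R\le(C/\sqrt n)^{p^{R-1}}$ and the stated bound.

**Proof of Theorem 3.4.** It suffices to prove the two terms separately. For the first, take $f(\theta)=\|\theta\|^2-z\theta_1$, where $z$ is a sign with mean $\pm1/(8\sqrt N)$. Both distributions belong to $\mathcal P$, and their minimizers are $1/(8\sqrt N)$ apart. Lemma A.6 gives $\mathfrak M_R\ge c/N$. We prove the second term in five steps.

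*Step 1: The losses.* Choose $U\subset\{\pm d^{-1/2}\}^d$ with $|U|\ge e^{d/8}$ and pairwise Euclidean distances at least $1$. A greedy choice works, because a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Consider the tree of words $w$ over $U$ of length $|w|\le R$. Words of length $R$ are *leaves*, and the others are *internal*.

Let $\chi(x)$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$. For $\|z\|\le1$, put $\varphi_z(x)=\chi(x)\langle z,x\rangle$. Its derivatives of orders $1,\dots,p+1$ have norm at most some $\Gamma\ge1$ that depends only on $p$. Set
$$
\gamma=\frac1{32\Gamma},\qquad\delta=\frac1{8\sqrt n},\qquad t_0=1,\qquad t_{r+1}=\gamma\delta\,t_r^p .
$$
Define centers by $c_\emptyset=0$ and $c_{wv}=c_w+t_{|w|+1}v$ for $v\in U$. An observation is a family $z=(z_w)$ of unit vectors, and its loss is
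$$
f_z(\theta)=\|\theta\|^2-2\gamma\sum_wt_{|w|}^{p+1}\,\varphi_{z_w}\!\Big(\frac{\theta-c_w}{t_{|w|}}\Big). \tag{10}
$$

The term indexed by $w$ is supported in the ball of radius $t_{|w|}/4$ about $c_w$. It is affine on the inner ball of radius $t_{|w|}/8$. The supporting balls of siblings are disjoint. Since $t_{r+1}\le t_r/256$, they lie in the interior of the parent's inner ball.

Hence the supporting balls that contain a given $\theta$ form a chain, and all the corresponding terms except the deepest are affine near $\theta$. For $2\le k\le p+1$, the $k$-th derivative of the perturbation in (10) therefore has norm at most $2\gamma\Gamma=1/16$. Its gradient has norm at most $2\gamma\Gamma\sum_rt_r^p\le1/8$. Thus $f_z$ satisfies Assumption 1, and $\nabla^2f_z\succeq I_d$.

*Step 2: The prior.* Draw a path $u=(u_1,\dots,u_R)$ uniformly from $U^R$, and write $w_r=(u_1,\dots,u_r)$. Independently, give every leaf $w$ a uniform sign $Y_w$. Fix a unit vector $v_*$. Let $\delta_*=1$ if $\iota=0$, and $\delta_*=\delta$ if $\iota=1$. Given $(u,Y)$, the components of an observation are independent, with the following laws.

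- At the path node $w_{r-1}$, for $1\le r\le R$, the vector $z_{w_{r-1}}\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $\delta u_r$.
- At every other internal node, $z_w$ is uniform on $\{\pm d^{-1/2}\}^d$.
- At every leaf, $z_w\in\{\pm v_*\}$ has mean $\delta_*Y_wv_*$.

The risk is (10) with each $z_w$ replaced by its mean. On the inner ball of the leaf $w_R$, its gradient is $2(\theta-\theta_0)$, where
$$
\theta_0=c_{w_R}+\varepsilon Y_{w_R}v_*,\qquad \varepsilon=\gamma\delta_*t_R^p=\gamma\delta_*(\gamma\delta)^{p+\cdots+p^R}.
$$
This point lies in that inner ball, so Assumption 2 holds.

If the sign of $\langle\hat\theta-c_{w_R},v_*\rangle$ differs from $Y_{w_R}$, then $\|\hat\theta-\theta_0\|\ge\varepsilon$. We will show that this guess is wrong with probability at least $1/4$. The Bayes risk is then at least $\varepsilon^2/4\ge(c/n)^S$, as required. Since the prior is fixed, we may fix the protocol's randomness and assume that it is deterministic.

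*Step 3: A comparison experiment.* Let $\omega$ consist of $Y$ and all clients' data at the leaves. It is independent of the path and the internal data.

A client's $n$ vectors at one internal node form an element of a set $\mathcal Z$ of cardinality $2^{nd}$. Their law is the uniform law $\mu_0$ off the path, and we denote it by $\mu_{u_r}$ at $w_{r-1}$. The densities $\lambda_v=d\mu_v/d\mu_0$ satisfy
$$
\mathbb E_{\mu_0}\lambda_v^2=(1+\delta^2)^{nd}\le\kappa:=e^{d/64}. \tag{11}
$$
Let $D_i=(D_i(w))_w$ be the internal data of client $i$, and let $\nu$ be the uniform law on its range $\mathcal D$. Given $u$, the $D_i$ are independent, each with density $\prod_r\lambda_{u_r}(D_i(w_{r-1}))$ relative to $\nu$.

Let $y_{ir}$ be the message of client $i$ in round $r$, and put $Z_{ir}=D_i(w_{r-1})$. We call $\tau=(Z_{ir},y_{ir})_{i,r}$ the *extended transcript*. Given $(u,\omega,\tau)$, define $\mathcal A_{i0}=\mathcal D$ and
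$$
\mathcal A'_{ir}=\{D\in\mathcal A_{i,r-1}:D(w_{r-1})=Z_{ir}\},
$$
$$
\mathcal A_{ir}=\{D\in\mathcal A'_{ir}:\text{client }i\text{ sends }y_{ir}\text{ in round }r\text{ on internal data }D\}.
$$
In the second line, the leaf data come from $\omega$ and the earlier messages come from $\tau$. Thus $\mathcal A_{ir}$ is determined by $\omega$, $w_{r-1}$, the first $r-1$ rounds of $\tau$, and $(Z_{ir},y_{ir})$. It does not involve the other clients' messages in round $r$.

By induction on rounds, $\tau$ occurs exactly when $D_i\in\mathcal A_{iR}$ for all $i$. The true law $\mathbb P$ therefore satisfies
$$
\mathbb P(\tau\mid u,\omega)=\prod_i\Big\{\nu(\mathcal A_{iR})\prod_r\lambda_{u_r}(Z_{ir})\Big\}. \tag{12}
$$

Define a second law $\mathbb Q$ with the same distribution of $(u,\omega)$. In round $r$, independently for each client, draw a fresh $Z_{ir}\sim\mu_{u_r}$. Then draw $y_{ir}$ with probability
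$$\pi_{ir}=\nu(\mathcal A_{ir})/\nu(\mathcal A'_{ir}).$$
If $\mathcal A'_{ir}$ is empty, send the zero string. Under $\mathbb Q$, the first $r$ rounds are generated without reference to $u_{r+1},\dots,u_R$. Put
$$
\ell_{ir}=\frac{\nu(\mathcal A'_{ir})}{\nu(\mathcal A_{i,r-1})\,\mu_0(Z_{ir})},
$$
with $\ell_{ir}=0$ if $\mathcal A'_{ir}$ is empty. Whenever all $\ell_{ir}$ are positive, telescoping (12) gives
$$
\mathbb P(\tau\mid u,\omega)=\mathbb Q(\tau\mid u,\omega)\prod_{i,r}\ell_{ir}. \tag{13}
$$

*Step 4: The two laws are close.* Set
$$
\eta=\frac1{100mR},\qquad\beta=R\{B+nd+1+\log(1/\eta)\},\qquad k_0=\lceil2\kappa/\eta^2\rceil .
$$
We have $|U|/\kappa^2\ge e^{3d/32}$. For a sufficiently large absolute constant $C_0$, the condition on $d$ therefore implies
$$
|U|\ge2\beta\kappa^2/\eta^4,\qquad |U|\ge200\,m(R+k_0)B. \tag{14}
$$

Call the pair $(i,r)$ *good* if $\ell_{ir}\ge1-\eta$ and $\pi_{ir}\ge\eta2^{-B}$. If the first $r-1$ pairs of client $i$ are good, then
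$$\nu(\mathcal A_{i,r-1})\ge(\eta2^{-B-nd-1})^{r-1}\ge e^{-\beta}.$$
We bound the $\mathbb Q$-probability that $(i,r)$ is the first bad pair of client $i$. There are $2^B$ possible messages, so the probability that $\mathcal A'_{ir}$ is nonempty and $\pi_{ir}<\eta2^{-B}$ is at most $\eta$. Also $\ell_{i1}=1$. For $r\ge2$, it remains to bound the probability of
$$
\mathcal E=\{\nu(\mathcal A_{i,r-1})\ge e^{-\beta},\ \ell_{ir}<1-\eta\}.
$$

Condition on $\omega$, $w_{r-2}$ and the first $r-2$ rounds. Then $u_{r-1}$ and $u_r$ are independent and uniform, and $\mathcal E$ is determined by
$$(u_{r-1},\ u_r,\ Z_{i,r-1},\ y_{i,r-1},\ Z_{ir}).$$
Let $\mathbb Q_0$ be the law of these five variables when both $Z$'s are drawn from $\mu_0$ and everything else is unchanged. The density of their $\mathbb Q$-law relative to $\mathbb Q_0$ is $\lambda_{u_{r-1}}(Z_{i,r-1})\lambda_{u_r}(Z_{ir})$. By (11) and the Cauchy–Schwarz inequality,
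$$\mathbb Q(\mathcal E)\le\kappa\,\mathbb Q_0(\mathcal E)^{1/2}.$$

Under $\mathbb Q_0$, the set $\mathcal A_{i,r-1}$ is independent of $(u_{r-1},Z_{ir})$. The variable $\ell_{ir}$ is the density in Lemma A.5 for this set, taken at the uniformly random child $w_{r-1}$ of $w_{r-2}$ and evaluated at $Z_{ir}\sim\mu_0$. Hence $\mathbb Q_0(\mathcal E)\le2\beta/(\eta^2|U|)$, and (14) gives $\mathbb Q(\mathcal E)\le\eta$.

All pairs are therefore good with $\mathbb Q$-probability at least $1-2mR\eta=0.98$. On that event, the product in (13) is at least $1-mR\eta=0.99$. For the joint laws of $(u,\omega,\tau)$, we conclude that
$$
\operatorname{TV}(\mathbb P,\mathbb Q)\le0.03. \tag{15}
$$

*Step 5: The last label remains hidden.* Let $V$ be the leaf data of client 1 if $\iota=1$, and let $V$ be empty if $\iota=0$. Under $\mathbb P$, the guess in Step 2 can be generated from $(u,\tau,V)$ and independent randomness without changing its joint law with $Y_{w_R}$. This is immediate for $\iota=0$. For $\iota=1$, the conditional law of $D_1$ given $(u,\omega,\tau)$ is uniform on $\mathcal A_{1R}$, and this set is determined by $(u,\tau,V)$. In view of (15), we now bound the error of any such guess under $\mathbb Q$.

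We simulate the last round from a pool that does not depend on $u_R$. For each client, draw $k_0$ independent *candidates* from $\mu_0$, each with an independent uniform coin in $[0,1]$. For each candidate, draw an *answer* from the round-$R$ message distribution of $\mathbb Q$, using the candidate as $Z_{iR}$. This message distribution does not involve $u_R$.

Put $\Lambda=\kappa/\eta$. Given $u_R$, select the first candidate $Z$ whose coin is at most $\lambda_{u_R}(Z)/\Lambda$, and use it and its answer as $(Z_{iR},y_{iR})$. If no candidate qualifies, use the first one.

By (11),
$$\alpha:=\mathbb E_{\mu_0}\min(\lambda_{u_R},\Lambda)\ge1-\kappa/\Lambda=1-\eta.$$
The probability that no candidate qualifies is at most $e^{-k_0\alpha/\Lambda}\le\eta$. Otherwise the selected candidate has density $\min(\lambda_{u_R},\Lambda)/\alpha$, so its law is within total variation $\eta$ of $\mu_{u_R}$. Its answer has the correct conditional law. Thus the simulated law of $(u,\omega,\tau)$ is within $2m\eta\le0.02$ of $\mathbb Q$.

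In the simulation, let $\Xi$ consist of $w_{R-1}$, all $Z_{ir}$ with $r<R$, and all candidates and coins. Let $\Pi$ consist of the messages of the first $R-1$ rounds and all the answers. These variables have three properties.

- The string $\Pi$ has at most $m(R+k_0)B$ bits, and $(u,\tau)$ is a function of $(\Xi,\Pi,u_R)$.
- The variable $u_R$ is uniform and independent of $(\Xi,\Pi,\omega)$.
- The variable $\Xi$ is independent of $\omega$, so the labels $Y_w$ are conditionally independent given $(\Xi,V)$.

The chain rule for mutual information and (14) now give
$$
I(Y_{w_R};\Pi\mid\Xi,V,u_R)=\frac1{|U|}\sum_{v\in U}I(Y_{w_{R-1}v};\Pi\mid\Xi,V)\le\frac{m(R+k_0)B}{|U|}\le\frac1{200}.
$$
By Pinsker's inequality, access to $\Pi$ lowers the optimal error probability by at most $0.05$.

Without $\Pi$, there is no information about $Y_{w_R}$ if $\iota=0$. If $\iota=1$, the only information is $n$ signs with mean $\delta Y_{w_R}$. In either case the error probability is at least $0.42$, by Lemma A.6. Under $\mathbb P$, the guess is therefore wrong with probability at least
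$$0.42-0.05-0.02-0.03>1/4.\qquad∎$$

**Proof of Corollary 3.5.** The condition on $d$ implies the condition of Theorem 3.4 for every $R\le N$.

(a) For fixed $R$, Theorem 3.4 shows that the pooled rate requires $N=O(n^S)$. Conversely, if $N=O(n^S)$, then $n\ge C\log(2m)$ for large $n$, and Theorem 3.3 gives the pooled rate. Since $n=N/m$, the condition $N=O(n^S)$ is equivalent to $m=O(N^{1-1/S})$.

(b) Let $C$ and $c$ be the constants of the two theorems, and put $C_*=C+1$ and $x=\log N/\log n$. Choose $C'\ge C$ so large that $n\ge\max\{C_*^2,1/c\}$.

For $R=\lceil\log_px\rceil+1$, we have $S\ge p^R\ge2x$. Hence $(C/n)^S\le n^{-S/2}\le1/N$, and Theorem 3.3 gives $R^*\le\log_px+2$.

For $R=R^*$, Theorem 3.4 gives $n^{-2S}\le(c/n)^S\le C_*/N\le N^{-1/2}$, so $S\ge x/4$. Since $S\le2p^{R^*}$, we obtain $R^*\ge\log_px-3$. ∎
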